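# Tractable Priors over Monotone Conjunctions Cost Θ(d log d) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform Bayesian mixture predicts any monotone conjunction of $d$ variables with cumulative log-loss at most $d$, but Veness and Hutter showed that evaluating it is #P-complete. This paper asks whether some other prior is tractable and nearly as good. We show that none is, unless 3SAT has randomized subexponential algorithms. Among all priors whose log marginal likelihood can be estimated to within $\Delta=o(d)$ bits in polynomial time, the best worst-case loss is $\Theta(d\log(d/\Delta))$. For large $\Delta$ the leading constant is one, and it is attained by the priors whose MAP rule is Valiant's algorithm. For $k$-CNF functions and $\Delta=1$, the best loss is $\Theta(d^k\log d)$. Under the Satisfiability Hypothesis, exact inference is intractable for every prior with finite worst-case loss.

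**Keywords:** k-CNF, Bayesian Inference, Logarithmic Loss, Hardness of Approximation

## 1 Introduction

Valiant learned a monotone conjunction by discarding every variable that is false in some positive example [Val84]. Thirty years later, Veness and Hutter recognized this rule as MAP model selection under a family of product priors [VH14, VHOB15]. For these priors, exact inference from positive examples takes linear time. Once negative examples are allowed, inference under the uniform prior is #P-complete. Their efficient predictors therefore give up full Bayesian inference.

They also point out that methods such as Context Tree Weighting [WST95] average over enormous model classes because their priors were designed for the purpose. This suggests blaming the uniform prior. Hypotheses could be correlated, organized into trees or weighted by description length, and any prior giving each of them mass $2^{-O(d)}$ would retain a loss of $O(d)$. Is one of these priors tractable?

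Existing hardness results concern particular priors. Roth showed that counting the models of a monotone CNF is hard even approximately [Rot96], which covers the uniform prior. Product priors lead to the hard-core model, whose hardness threshold is known [Sly10]. These reductions rely on knowing the weight of each hypothesis. We know of no earlier lower bound for this problem that covers all priors.

Our main contribution is such a bound. Any prior that supports polynomial time approximate inference has loss $\Omega(d\log d)$, and a product prior attains this order. The bound holds even if inference is needed only on samples of quasi-polynomial size. Samples of size $2d$ already force a loss of $d(\log d)^{\Omega(1)}$. The proof uses nothing about the prior except its smallest weight. Our second contribution is a short argument against exact inference, however large a finite loss is tolerated. We finish by extending the main result to posterior sampling and to $k$-CNF functions.

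## 2 Preliminaries

**Notation.** Logarithms are in base two. Let $\mathcal P_d$ be the power set of $\{1,\dots,d\}$. A hypothesis $\mathcal S\in\mathcal P_d$ labels $a\in\{0,1\}^d$ by $h_{\mathcal S}(a)=\bigwedge_{y\in\mathcal S}a^y$. We describe $a$ by its *zero set* $Z=\{y:a^y=0\}$, so that $a$ is positive exactly when $Z\cap\mathcal S=\emptyset$. An example with zero set $\{y\}$ *pins* $y$: inside $\mathcal S$ if it is negative, and outside if it is positive. A *sample* is a sequence of labelled examples. It is *realizable* if some hypothesis is consistent with it.

**Problem Setup.** A prior $w$ on $\mathcal P_d$ defines the mixture

$$\xi_w(x_{1:n};a_{1:n}) := w\{\mathcal S: h_{\mathcal S}(a_t)=x_t \text{ for all } t\le n\}.$$

Predicting sequentially with $\xi_w$ incurs the cumulative log-loss $-\log\xi_w(x_{1:n};a_{1:n})$. Its maximum over realizable samples is

$$\mathcal L(w):=\max_{\mathcal S}\,-\log w(\mathcal S),$$

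and this is attained by $d$ pinning examples. Asymptotic statements refer to a sequence $w=(w_d)$ with one prior for each dimension.

**Definition 1.** A *$\Delta$-estimator* for $w$ is a randomized algorithm that, given a realizable sample of size $n$, runs in time polynomial in $n$ and $d$, and with probability at least $2/3$ outputs $\log\xi_{w_d}$ to within $\Delta(d)$.

Thus $\Delta=1$ asks for the marginal likelihood up to a factor of two. We take $\Delta(d)$ to be a positive integer computable in time polynomial in $d$.

**Complexity assumptions.** If P = NP, the uniform prior has a 1-estimator [Sto83], so some assumption is needed. Our main result uses the following one.

> **Assumption A.** For some $\varepsilon>0$, no bounded-error randomized algorithm decides 3SAT on formulas of size $N$ in time $O(2^{N^\varepsilon})$.

Section 3 uses the Satisfiability Hypothesis [SH90]. It is equivalent to the statement that 3SAT on $N$ variables has no deterministic $O(2^{N^{1-\varepsilon}})$ time algorithm for any $\varepsilon>0$ [MIT26]. Both assumptions survive the recent refutation of the Exponential Time Hypothesis; see [MIT26].

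**A tractable prior.** The priors of [VH14] are $w_\alpha(\mathcal S)=\alpha^{|\mathcal S|}(1-\alpha)^{d-|\mathcal S|}$. Their connection with Valiant's algorithm gives an elementary benchmark.

**Proposition 2.** *Let $\Delta\le d$ and $\alpha=2d/(2d+\Delta)$. Then $w_\alpha$ has a $\Delta$-estimator, and $\mathcal L(w_\alpha)=d\log(1+2d/\Delta)$.*

*Proof.* Let $\mathcal S'$ consist of the variables that are true in every positive example. Every consistent hypothesis is a subset of $\mathcal S'$. If the sample is realizable, then $\mathcal S'$ is itself consistent. Hence

$$\alpha^d(1-\alpha)^{d-|\mathcal S'|}\le\xi_{w_\alpha}\le(1-\alpha)^{d-|\mathcal S'|}.\tag{1}$$

Since $\alpha^d\ge \mathrm e^{-\Delta/2}>2^{-\Delta}$, the logarithm of the right hand side is a valid estimate. As $\alpha\ge1/2$, the least likely hypothesis is the empty one, which gives the loss. ∎

## 3 Exact inference under an arbitrary prior

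Exact inference means returning $\xi_w$ as a ratio of binary integers. The next result uses inclusion–exclusion, as in the exponential time algorithms of [Kar82], to cancel the unknown weights of all unwanted hypotheses.

**Theorem 3.** *Let every $w_d$ have full support, and let $1/2\le\sigma<1$. If exact inference takes time $2^{O(d^\sigma)}\mathrm{poly}(n)$, then 3SAT on $N$ variables can be decided in time $2^{O(N^\sigma)}$, contrary to the Satisfiability Hypothesis.*

*Proof.* Take $d=2N$ and identify our variables with the literals of the formula. Regard the literals outside $\mathcal S$ as being set to true. Introduce a negative example with zero set $\{y,\neg y\}$ for each formula variable $y$. For each clause, introduce a negative example whose zero set consists of the negations of its literals. The event $E$ that $\mathcal S$ is consistent with these examples says that its complement is a partial assignment falsifying no clause.

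Split the formula variables into $g=O(\sqrt N)$ nonempty blocks of size $O(\sqrt N)$. Let $F_j$ be the event that the complement of $\mathcal S$ contains no complete assignment to block $j$. It is expressed by one negative example for each such assignment. The total weight of the hypotheses that encode satisfying assignments is

$$w\Big(E\setminus\bigcup_{j=1}^gF_j\Big)=\sum_{J\subseteq\{1,\dots,g\}}(-1)^{|J|}\,w\Big(E\cap\bigcap_{j\in J}F_j\Big).$$

By full support, this is positive exactly when the formula is satisfiable. Each of the $2^g$ terms is, up to sign, the value of $\xi_w$ on a realizable sample of size $2^{O(\sqrt N)}$. ∎

**Discussion.** The cancellation does not survive approximation, as Proposition 2 shows. A lower bound for estimators must take the loss of the prior into account.

## 4 Approximate inference under an arbitrary prior

**Theorem 4.** *Under Assumption A, there is a constant $c>0$ such that the following hold for every sequence of priors $w$.*

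*(a) If $\Delta=o(d)$ and $w$ has a $\Delta$-estimator, even one that handles only samples of size at most $2^{(\log d)^{1/c}}$, then*

$$\limsup_{d\to\infty}\frac{\mathcal L(w_d)}{d\,\log\min\{d/\Delta,\;d^c\}}\ge1.$$

*(b) If $w$ has a 1-estimator for samples of size at most $2d$, then $\mathcal L(w_d)\ge d(\log d)^c$ for infinitely many $d$.*

By (a), Proposition 2 is optimal up to a constant factor for every $\Delta=o(d)$. It is optimal up to a factor $1+o(1)$ when in addition $\Delta\ge d^{1-c}$.

The proof compares events saying that $s$ random variables lie outside $\mathcal S$, while almost all of a further random set lies inside. When the further set is small, a prior with low loss must give this event substantial weight. When it is large, no prior can do so. The weight therefore drops at some intermediate size, and we use that drop to solve a hitting set problem. Enlarging the set in many small steps, and allowing more exceptions at each step, keeps the samples short.

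**Hitting sets.** A *projection game* is a bipartite graph with a map on each edge, from the labels of its left endpoint to the labels of its right endpoint. The edge accepts the pairs of labels that agree with its map. We need the following published result.

**Theorem 5 (Moshkovitz and Raz [MR10]).** *Given a 3CNF formula of size $N$ and $\delta\in(0,1/2)$, which may depend on $N$, one can construct in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(1/\delta)}$ a projection game with $\mathrm{poly}(N/\delta)$ vertices and edges and $2^{\mathrm{poly}(1/\delta)}$ labels. If the formula is satisfiable, some labelling is accepted by every edge. Otherwise, no labelling is accepted by more than a $\delta$ fraction of the edges.*

The next lemma is only a tool. It follows the Lund–Yannakakis reduction [LY94], whose dependence on the number of points was studied by Nelson [Nel07]. We represent labels by the superimposed code of Kautz and Singleton [KS64].

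**Lemma 6.** *There is an integer constant $C$ with the following property. Given a 3CNF formula of size at most $N$ and an integer $G\ge2$, one can construct in time $N^C2^{G^C}$ a set $P$ of at most $(NG)^C$ points, weights $\omega:P\to[0,1]$, and a family $\mathcal E$ of nonempty subsets of $P$, each of size at most $G^C$, such that:*

- *if the formula is satisfiable, some set of weight 1 meets every member of $\mathcal E$;*
- *otherwise, every set that meets every member of $\mathcal E$ has weight at least $G$.*

*Proof.* Apply Theorem 5 with $\delta=1/(128G^2)$, obtaining a graph $(V,E)$ and at most $2^\lambda$ labels, where $\lambda=\mathrm{poly}(G)$. Choose a prime $q$ between $8G\lambda$ and $16G\lambda$. Identify the labels with distinct polynomials over $\mathbb F_q$ of degree less than $\lambda$.

Let $P=V\times\mathbb F_q^2$, and give each point above $v$ the weight $\deg(v)/(2q|E|)$. The *curve* of a label $f$ at $v$ is $\{(v,b,f(b)):b\in\mathbb F_q\}$. For each edge $vv'$, put into $\mathcal E$ every subset of $\{v,v'\}\times\mathbb F_q^2$ that meets, for each accepted pair, the union of its two curves. The size and time bounds are immediate.

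If the formula is satisfiable, the curves of an accepted labelling form a hitting set of weight 1.

Conversely, let $U$ be a hitting set of weight less than $G$, and let $U_v$ be its part above $v$. For each edge $vv'$, the set $U$ contains both curves of some accepted pair. Otherwise $(\{v,v'\}\times\mathbb F_q^2)\setminus U$ would belong to $\mathcal E$.

The average of $|U_v|+|U_{v'}|$ over the edges is $2q\,\omega(U)<2qG$. So this sum is at most $4qG$ for more than half of the edges. A set of at most $4qG$ points above one vertex contains fewer than $8G$ curves, since $8G$ curves cover at least

$$8Gq-\binom{8G}{2}\lambda>4qG$$

points. Now give each vertex a uniformly random label among those whose curve lies in $U$. The expected fraction of accepting edges exceeds $\frac12(8G)^{-2}=\delta$, so the formula is satisfiable. ∎

**Parameters.** Put $B=2C+3$. Both parts of Theorem 4 will follow from the next statement.

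**Proposition 7.** *For all rational $\varepsilon,\gamma\in(0,1]$ there is an integer $\beta\ge1$ with the following property. Let $u=\lceil(\log d)^\gamma\rceil$. Let $s$ and $K$ be integer functions of $d$, computable in time polynomial in $d$, such that $K\to\infty$, $sK=o(d)$, and for large $d$*

$$sK\le2^u,\qquad (Ku)^\beta\le s.\tag{2}$$

*Suppose that $w$ has an $s$-estimator for samples of size at most $d+2^{u^B}$. Suppose also that for some rational $\eta\in(0,1/5)$ and all large $d$,*

$$\mathcal L(w_d)\le(1-5\eta)\,d\log K.\tag{3}$$

*Then 3SAT has a bounded-error randomized algorithm running in time $O(2^{N^\varepsilon})$.*

We work under these hypotheses until the proposition is proved. Given a large bound $N$ on the formula size, set $d=2^{\lceil N^{\varepsilon/(2B)}\rceil}$ and define:

| Parameter | Role |
|---|---|
| $\ell=\lceil\log K/\log u\rceil$ | number of steps |
| $\Gamma=\lfloor K^{1/\ell}\rfloor$ | growth of the set in one step |
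| $m=\lceil\eta s\rceil,\quad M=m\Gamma^\ell$ | initial and final set sizes |
| $\kappa=2u+1$ | number of witnesses per negative example |
| $G=2\Gamma\kappa$ | gap in Lemma 6 |
| $\nu=(NG)^C,\quad z=G^C$ | size bounds from Lemma 6 |
| $r=\nu+\kappa z$ | growth of the number of exceptions in one step |

We have $\Gamma\le u$ and hence $G\le6u^2$. Also $N\le u^{2B/(\varepsilon\gamma)}$. So $r\le u^\beta$ for a constant $\beta$ depending only on $\varepsilon$ and $\gamma$, and this defines $\beta$. Since $u^\ell\le Ku$, Equation 2 gives

$$r^\ell\le s,\qquad M\le sK\le2^u,\qquad \ell\le u.\tag{4}$$

Finally, $\ell=o(\log K)$, so $\Gamma^\ell\ge K/2^\ell=K^{1-o(1)}$.

**A chain of events.** Let $R=\lfloor(d-M)/(s+m)\rfloor$. Order the $d$ variables uniformly at random, and cut the beginning of the order into $R$ blocks of size $s+m$. Let $\mathcal H_j$ be the event that, in each of the first $j$ blocks, the first $s$ variables lie outside $\mathcal S$ and the last $m$ lie inside.

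Choose $j$ uniformly from $\{0,\dots,R-1\}$. Let $I$ consist of the $s$ variables following the first $j$ blocks. For $0\le i\le\ell$, let $A_i$ consist of the $m\Gamma^i$ variables following $I$. The choice of $R$ leaves room for these. Define the random variables

$$Y_i:=w\big(I\cap\mathcal S=\emptyset \text{ and } |A_i\setminus\mathcal S|<r^i\ \big|\ \mathcal H_j\big).$$

Their distributions do not depend on any formula.

**Lemma 8.** $\ \mathbb E[-\log Y_0]\le\mathcal L(w)/R$ *and* $\mathbb E[Y_\ell]\le(2s/M)^s$.

*Proof.* For a fixed order, $Y_0=w(\mathcal H_{j+1}\mid\mathcal H_j)$. The sum of $-\log Y_0$ over $j$ therefore telescopes to $-\log w(\mathcal H_R)\le\mathcal L(w)$.

For the second bound, condition on $j$, on the first $j$ blocks and on the set $I\cup A_\ell$. Then $I$ is a uniform $s$-subset of this set. Fix $\mathcal S$. As $r^\ell\le s$, the event defining $Y_\ell$ requires that fewer than $2s$ variables of $I\cup A_\ell$ lie outside $\mathcal S$, and that $I$ is chosen among them. This has probability at most

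$$\binom{2s}{s}\Big/\binom{s+M}{s}\le(2s/M)^s.$$

Averaging over $\mathcal S\sim w(\cdot\mid\mathcal H_j)$ completes the proof. ∎

Now set

$$\theta_i:=\lceil(1-3\eta)s\log K\rceil+5si,\qquad \pi_i:=\Pr[-\log Y_i\le\theta_i].$$

Since $R=(1+o(1))\,d/((1+\eta)s)$, Equation 3 gives $\mathcal L(w)/R\le(1-4\eta)s\log K$ for large $d$. We also have $\theta_\ell\le(1-2\eta)s\log K$ and $M/(2s)\ge K^{1-\eta}$ for large $d$. Applying Markov's inequality to each half of Lemma 8 yields

$$\pi_0\ge1-\frac{1-4\eta}{1-3\eta}\ge\eta,\qquad \pi_\ell\le2^{\theta_\ell}(2s/M)^s\le K^{-\eta s}=o(1).\tag{5}$$

**Algorithm.** The following test takes a formula of size at most $N$.

1. Construct $(P,\omega,\mathcal E)$ by Lemma 6.
2. Draw the order and $j$ as above, and draw $i$ uniformly from $\{0,\dots,\ell-1\}$.
3. For each variable $y\in A_{i+1}$, draw a set $Q_y\subseteq P$ by including each point $p$ independently with probability $\omega(p)/(2\Gamma)$. Call $W\subseteq A_{i+1}$ a *witness* if $|W|\le z$ and $\bigcup_{y\in W}Q_y$ contains a member of $\mathcal E$.
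4. Place each variable of $A_{i+1}$ independently and uniformly into one of $r^i$ bins.
5. Form a sample that pins the first $j$ blocks as in $\mathcal H_j$ and pins $I$ outside $\mathcal S$. For every $\kappa$ pairwise disjoint witnesses lying in a common bin, add a negative example whose zero set is their union.
6. Let $Y$ be the marginal likelihood of this sample divided by $w(\mathcal H_j)$. Apply the estimator to the numerator and the denominator. Accept if the resulting estimate of $-\log Y$ is at most $\theta_i+3s$.

Witnesses are nonempty, so the sample is realized by putting every unpinned variable into $\mathcal S$. Its size is at most $d+(M+1)^{\kappa z}\le d+2^{u^B}$, because $(u+1)\kappa z=O(u^{2C+2})$. By taking medians of $O(u)$ runs, the estimate in Step 6 is within $2s$ of $-\log Y$ except with probability $2^{-u}$. The whole test takes time $2^{O((\log d)^B)}=2^{O(N^{\varepsilon/2})}$.

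**Analysis.** For each fixed $i$, we compare $Y$ with one of the two neighbouring members of the chain.

**Lemma 9.** *If the formula is unsatisfiable, then $Y\le Y_{i+1}$ with probability at least $1-2^{-u}$.*

*Proof.* Suppose that a set $T$ of $\nu$ variables from $A_{i+1}$ contains no witness. Then $\bigcup_{y\in T}Q_y$ contains no member of $\mathcal E$, since one variable for each point of such a member would form a witness. Its complement is therefore a hitting set that every $Q_y$ with $y\in T$ avoids.

Every hitting set has weight at least $G$. A given $Q_y$ avoids it with probability at most $\mathrm e^{-G/(2\Gamma)}=\mathrm e^{-\kappa}$. By a union bound over hitting sets and over $T$, such a $T$ exists with probability at most

$$2^\nu M^\nu\mathrm e^{-\kappa\nu}\le2^{-u}.$$

Suppose there is none, and let $\mathcal S$ be consistent with the sample. If some bin held $r=\nu+\kappa z$ variables outside $\mathcal S$, we could greedily extract $\kappa$ disjoint witnesses from them. Their union would be the zero set of a negative example and would miss $\mathcal S$, a contradiction. So each bin holds fewer than $r$ such variables, and $|A_{i+1}\setminus\mathcal S|<r^{i+1}$. ∎

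**Lemma 10.** *If the formula is satisfiable, there is a random variable $Y^*$, distributed as $Y_i$, such that $Y\ge Y^*/2$ with probability at least $1-\mathrm e^{-m/6}-2^{1-u}$.*

*Proof.* Fix a hitting set $U$ of weight 1, and let

$$A'=\{y\in A_{i+1}:Q_y\cap U\ne\emptyset\}.$$

Every witness meets $A'$. The variables enter $A'$ independently, with a common probability of at most $1/(2\Gamma)$. By the Chernoff bound, $|A'|\le m\Gamma^i$ except with probability $\mathrm e^{-m/6}$.

When this holds, let $A^*$ be uniformly random among the subsets of $A_{i+1}$ of size $m\Gamma^i$ that contain $A'$. Otherwise let it be uniformly random among all subsets of that size. By symmetry, given the order and $j$, the set $A^*$ is a uniform subset of $A_{i+1}$ of size $m\Gamma^i$. Hence $(\mathcal H_j,I,A^*)$ has the same distribution as $(\mathcal H_j,I,A_i)$. Define $Y^*$ like $Y_i$, with $A^*$ in place of $A_i$.

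Now fix all random choices except the bins, and assume $A'\subseteq A^*$. Consider a hypothesis $\mathcal S$ counted by $Y^*$. It agrees with all the pinning examples. If it disagrees with another example, then $\kappa$ disjoint witnesses in one bin lie outside $\mathcal S$. That bin then holds $\kappa$ variables of $A^*\setminus\mathcal S$. As $|A^*\setminus\mathcal S|<r^i$, this has probability at most

$$r^i\binom{r^i}{\kappa}r^{-i\kappa}\le\frac{r^i}{\kappa!}\le\frac{2^u}{2^{\kappa-1}}=2^{-u}.$$

By Markov's inequality, the disagreeing hypotheses account for more than half of $Y^*$ with probability at most $2^{1-u}$. All the others are counted by $Y$. ∎

*Proof of Proposition 7.* We use a hybrid argument. All the exceptional probabilities above are $o(1/u)$, since $m\ge\eta s\ge\eta u$.

Outside the exceptional events, a satisfiable formula is accepted whenever $-\log Y^*\le\theta_i$, because the estimate is then at most $\theta_i+1+2s$. An unsatisfiable formula is accepted only if $-\log Y_{i+1}\le\theta_i+5s=\theta_{i+1}$. Thus the acceptance probability is

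$$\text{at least }\ \frac1\ell\sum_{i=0}^{\ell-1}\pi_i-o(1/u)\ \text{ if the formula is satisfiable,}$$

$$\text{at most }\ \frac1\ell\sum_{i=1}^{\ell}\pi_i+o(1/u)\ \text{ if it is not.}$$

These bounds are the same for all formulas of size at most $N$. By Equation 5 and $\ell\le u$, they differ by at least $\eta/(2u)$.

We do not know the bounds themselves, but comparisons suffice, as in Selman's argument for selective sets [Sel79]. Assign the formula's variables one at a time. At each stage, estimate the acceptance probabilities of the two restricted formulas to within $\eta/(8u)$, and keep the one with the larger estimate. If the current formula is satisfiable, so is the one kept. At the end, check the assignment.

Polynomially many tests make all these estimates correct with probability at least $2/3$. The total time is $2^{O(N^{\varepsilon/2})}=O(2^{N^\varepsilon})$. ∎

*Proof of Theorem 4.* Take a rational $\varepsilon\le1$ as in Assumption A. Whenever the other hypotheses of Proposition 7 hold, Equation 3 must fail infinitely often for every $\eta$. In that case $\limsup\mathcal L(w_d)/(d\log K)\ge1$.

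For (a), take $\gamma=1$, let $\beta_1$ be the corresponding constant, and put

$$s=\max\{\Delta,\lceil\sqrt d\rceil\},\qquad K=\Big\lfloor\min\Big\{d^{1/(3\beta_1)},\ \frac{d/s}{\log(d/s)}\Big\}\Big\rfloor.$$

Then $K\to\infty$ and $sK=o(d)$. For large $d$ we also have $sK\le2^u$ and $(Ku)^{\beta_1}\le d^{1/3}u^{\beta_1}\le s$. Moreover,

$$\log K=(1-o(1))\log\min\{d/\Delta,\;d^{1/(3\beta_1)}\}.$$

The samples have size at most $2^{(\log d)^{4B}}$.

For (b), take $\gamma=1/(2B)$, let $\beta_2$ be the corresponding constant, and put

$$s=2^{\lfloor u/2\rfloor},\qquad K=\lfloor2^{u/(3\beta_2)}\rfloor.$$

The conditions on $s$ and $K$ hold again. Now $u^B=O(\sqrt{\log d})$, so the samples have size at most $2d$. Also $\log K=\Omega((\log d)^{1/(2B)})$.

Both claims follow with $c=\min\{1/(3\beta_1),\,1/(4B)\}$. ∎

## 5 Prediction and posterior sampling

A Bayesian method need not compute marginal likelihoods explicitly. The two usual alternatives have the same price.

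**Corollary 11.** *Under Assumption A, $\limsup\mathcal L(w_d)/(d\log d)\ge c$ if either of the following holds on all realizable samples.*

1. *Predictive probabilities can be approximated to relative error $\delta$ in randomized time polynomial in $n$, $d$ and $1/\delta$.*
2. *The weights $w_d(\mathcal S)$ are computable in polynomial time, and the posterior can be sampled to within total variation distance $d^{-2}$ in polynomial time.*

*Some prior with loss $d\log(2d+1)$ has both properties.*

*Proof.* In each case we construct a 1-estimator and apply Theorem 4. In the first case, multiply the $n$ predictive probabilities, each computed to relative error $1/(4n)$ with amplified confidence.

In the second case, use the reduction of Jerrum, Valiant and Vazirani [JVV86]. Pin the variables one at a time, each to its more frequent value in polynomially many draws from the current posterior. For large $d$, with high probability, every chosen value has conditional probability at least $1/3$ and is estimated to additive error $1/(20d)$. The product of these estimates gives the posterior weight of the resulting $\mathcal S$ within a factor of two. Dividing $w(\mathcal S)$ by this product estimates $\xi_w$.

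For the last claim, take $\Delta=1$ in Proposition 2. Draw from the product posterior given the positive examples, and reject the draw if it violates a negative example. By Equation 1, the acceptance probability is at least $1/2$. This gives a sampler. Estimating the acceptance probability gives $\xi_w$ to any relative error, and hence also the predictive probabilities. ∎

## 6 Priors over k-CNF Boolean functions

For a prior over $k$-CNF formulas in $d$ variables, define estimators as before, and let $\mathcal L(w)$ be the worst-case cumulative loss on realizable samples. The uniform prior over sets of clauses has loss at most $(2d)^k$.

**Corollary 12.** *Fix $k\ge1$. Some sequence of priors over $k$-CNF formulas has a 1-estimator and loss $O(d^k\log d)$. Under Assumption A, none has a 1-estimator and loss $o(d^k\log d)$.*

*Proof.* For the upper bound, apply Proposition 2 after Valiant's reduction to monotone conjunctions of $(2d)^k$ variables.

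For the lower bound, take $d=kb$ and split the variables into $k$ groups of size $b$. Begin every sample by labelling as positive each input whose zero set has at most $k$ elements and misses some group. A non-tautological clause is falsified by the input whose zero set consists of its positive literals. So the non-tautological clauses that survive are exactly those with one positive literal from each group.

A surviving function is thus an arbitrary family of subsets $\mathcal S_{\mathbf y}$ of the last group, indexed by tuples $\mathbf y$ with one variable from each other group. For $Z$ inside the last group, the input with zero set $\mathbf y\cup Z$ is positive exactly when $Z\cap\mathcal S_{\mathbf y}=\emptyset$. This gives $b^{k-1}$ copies of the monotone conjunction problem in dimension $b$, under a joint prior whose loss is at most $\mathcal L(w)$.

Run the proof of Proposition 7 with $b$ in place of $d$ and the parameters used for Theorem 4(a). Give each copy its own random order, and perform the test in a uniformly random copy. Let the conditioning event also pin all $R$ blocks in every earlier copy. The sum in Lemma 8 now telescopes across the copies, so

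$$\mathbb E[-\log Y_0]\le\mathcal L(w)/(b^{k-1}R).$$

Every other step takes place within one copy and is unchanged. Hence $\limsup\mathcal L(w_{kb})/(b^k\log b)\ge c$. ∎

## 7 Discussion

Two quantitative gaps remain. For $\Delta=1$, the best coefficient of $d\log d$ lies between $c$ and 1. For inference restricted to samples of polynomial size, the best loss lies between $d(\log d)^c$ and $O(d\log d)$.

Our bounds concern Bayesian mixtures over the concept class. They do not apply to arbitrary efficient predictors, such as the hybrid of inference and memorization in [VH14]. The reduction uses a property specific to mixtures: if every hypothesis consistent with one sample is consistent with another, then the second sample is at least as probable.

## 8 Conclusion

Under our assumptions, redesigning the prior cannot remove the intractability found by Veness and Hutter. Exact inference is hard whenever every conjunction has positive weight. Approximate inference is possible only at a logarithmic factor in the loss, for monotone conjunctions and for $k$-CNF functions alike. The product priors behind Valiant's algorithm achieve the best trade-off between loss and accuracy, up to a constant factor.
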